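\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acr}{{\tt ACR}}
\newcommand{\aad}{{\tt ACR}^{\tt ad}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title[Multiunit prophet inequalities with few prices]{Multiunit I.I.D.\ Prophet Inequalities with Few Prices:\\ Sharp Large-Market Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the i.i.d.\ $k$-unit prophet inequality in a large market. The reward distribution is fixed, has finite mean and satisfies the extreme value condition, and the number of arrivals tends to infinity before $k$ does. At the worst extreme value index, one static price loses about $1/\sqrt{2\pi k}$ of the prophet's reward, and Kong and Murthy showed that unrestricted prices lose about $\log k/(8k)$. We determine how much of this improvement survives when the seller fixes a menu of $m$ prices in advance and switches freely among them. For $2\le m=o(\log k)$, the optimal worst-case loss is
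\[
(1+o(1))\,\frac{\log k}{32k}\left[k\left(\frac{16m}{\log k}\right)^{3}\right]^{1/(2m)}.
\]
In particular, two prices lose about $(\log k/32)^{1/4}k^{-3/4}$. For each extreme value index in $(0,1)$ we find the order of the loss for all $m\ge2$: the rate $\log k/k$ is attainable exactly when $m=\Omega(\log k)$. For the same indices and fixed $m$, a seller who may choose the $m$ prices during the sale loses $\Theta(k^{-1+1/(2m)})$. This freedom removes the logarithmic factor but does not change the exponent.
\end{abstract}

\maketitle

\section{Introduction}

A prophet inequality measures what a decision-maker loses by having to act before the future is known. In the multiunit i.i.d.\ problem, nonnegative rewards $X_1,\dots,X_n$ are drawn independently from a known distribution $F$ and revealed one at a time. Each is accepted or rejected on the spot, and at most $k$ can be accepted. The benchmark is $\mu_{n,k}$, the expected sum of the $k$ largest rewards. When rewards are buyers' valuations, an acceptance threshold is a posted price and the total accepted reward is the welfare.

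The simplest policy posts one price throughout. The optimal policy may post a different price for every combination of remaining time and remaining stock. Many sellers work between these extremes, with a few fare classes or a short price ladder. We ask how well such a seller can do.

\subsection{Known guarantees in large markets}
Following Kennedy and Kertz \cite{KK}, fix a distribution that satisfies the extreme value condition with index $\gamma$, and let $n\to\infty$. We call one minus the limiting competitive ratio the \emph{loss}. Correa et al.\ \cite{CPV,CLPV} proved that one static price has loss at most $1/\sqrt{2\pi k}$, and that this is asymptotically tight at $\gamma=1/2$. Kong and Murthy \cite[Proposition 3.2]{KM} proved that the limiting ratio of the optimal policy satisfies
\begin{equation}\label{eq:KM}
1-\acr_k(F)=\frac{\gamma(1-\gamma)}{2}\,\frac{\log k}{k}+O\Big(\frac1k\Big)\qquad\text{for each }\gamma\in(0,1).
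\end{equation}
The worst index is again $1/2$, where the coefficient is $1/8$. They also showed that the simpler certainty-equivalent heuristic obeys \eqref{eq:KM}. That heuristic still uses an unbounded number of prices, so it is natural to ask whether \eqref{eq:KM} holds for policies with only a few.

\subsection{Results on fixed menus}
\subsubsection{The optimal loss}
Suppose the seller chooses $m$ prices before the first arrival and may post any of them at any time. For $2\le m=o(\log k)$ we prove that the optimal worst-case loss is asymptotic to
\begin{equation}\label{eq:L}
L(k,m):=\frac{\log k}{32k}\left[k\left(\frac{16m}{\log k}\right)^{3}\right]^{1/(2m)}.
\end{equation}
The worst case is over finite-mean distributions satisfying the extreme value condition. The lower bound holds for every distribution of index $1/2$, every menu and every switching rule. The matching policy uses quantile levels that do not depend on $\gamma$.

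For each $\gamma\in(0,1)$, the loss has the order of $L(k,m)$ for all $m\ge 2$. Hence even the order of magnitude in \eqref{eq:KM} is out of reach with $o(\log k)$ prices. On the other hand, a second price already improves the exponent of $k$ from $-1/2$ to $-3/4$.

\subsubsection{Where the formula comes from}
Here is the heuristic picture. Rescale time so that $k$ units are to be sold in $k$ time units. Selling at a constant rate leaves an inventory error of order $\sqrt k$. A second price that changes the sales rate by $\delta$ corrects errors at a cost of order $\delta$ per unit, but it cannot bring the error below order $1/\delta$. Any error left at the deadline costs a constant per unit. Corrections $\delta_2<\dots<\delta_m$ therefore cost about
\[
\delta_2\sqrt k+\frac{\delta_3}{\delta_2}+\dots+\frac{\delta_m}{\delta_{m-1}}+\frac1{\delta_m}\ \ge\ m\,k^{1/(2m)}.
\]
A price corrects errors of one sign only, so each scale might seem to need two prices. One is enough if every correction overshoots on purpose, because the sign of the next error is then predictable. Our menu therefore alternates above and below its first price. The cost of overshooting accounts for the logarithms in \eqref{eq:L}.

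\subsubsection{A discussion of earlier work on few prices}
Perez-Salazar, Singh and Toriello \cite{PST} study a limited number of thresholds for a single unit. Huang \cite{Huang} and Jiang \cite{Jiang} study multiunit prophet inequalities with a few stock-based prices, for heterogeneous or nonstationary arrivals. Our seller faces i.i.d.\ arrivals and uses the clock as well as the stock. Under fluid scaling, Jasin \cite{Jasin} obtains polylogarithmic regret with logarithmically many price updates.

The closest analogues of our two-price result concern steady-state systems. Kim and Randhawa \cite{KR} and Balseiro, Ma and Zhang \cite{BMZ} show that, for smooth demand, two prices reduce the regret from the square root of the system size to its cube root, up to logarithms. Further prices do not improve that exponent. With a deadline we find that two prices give a fourth root, and that every further price improves the exponent.

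Our proofs use several known ideas. The limit model is the intensity control model of Gallego and van Ryzin \cite{GvR}. Holding the inventory near a line by switching between two rates is the mechanism of Arlotto and Gurvich \cite{AG}. The limit to the precision of a bounded drift is classical for Brownian motion \cite{Benes}. Margins on the moderate deviation scale appear for distributions with support gaps in \cite{BKK,Zhang}. What we add is the alternating menu, and a lower bound that combines all scales of an arbitrary menu without losing a constant factor.

\subsection{Results on prices chosen during the sale}
A seller might instead choose each new price after seeing earlier arrivals, subject to posting at most $m$ distinct prices in total. For fixed $m\ge2$ and $\gamma\in(0,1)$, we show that the optimal loss is then $\Theta(k^{-1+1/(2m)})$. Committing to the menu in advance thus costs a factor of order $(\log k)^{1-3/(2m)}$.

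\subsubsection*{Paper organization}
Section \ref{sec:prelim} collects facts from extreme value theory. Sections \ref{sec:menu} and \ref{sec:ad} state the results. Section \ref{sec:key} proves the two main bounds in a limiting control problem, and Section \ref{sec:end} lists open questions. All remaining proofs are in the appendices.

\section{Extreme Value Preliminaries}\label{sec:prelim}

\begin{definition}
Let $\D_\gamma$ be the set of distributions $F$ on $[0,\infty)$ with finite mean for which there are $\alpha_n>0$ and $\beta_n$ with
\[
F^n(\alpha_nx+\beta_n)\to\exp\{-(1+\gamma x)^{-1/\gamma}\}\qquad\text{whenever }1+\gamma x>0.
\]
For $\gamma=0$ the limit is $\exp(-e^{-x})$. A finite mean forces $\gamma\le1$, and we put $\D=\bigcup_{\gamma\le1}\D_\gamma$.
\end{definition}

For $F\in\D_\gamma$, let $\bar F=1-F$, let $F^{\leftarrow}$ be the quantile function, and put
\[
p=1-\max\{\gamma,0\},\qquad \kappa=p(1-p)\le\tfrac14,\qquad W(u)=\int_0^uF^{\leftarrow}(1-v)\,dv .
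\]
The function $W$ is concave. A rule that accepts a reward with probability $u$ earns at most $W(u)$ in expectation, with equality for a threshold rule. Fix $k$ and write $\Delta=k/n$ and $w_n=W(\Delta)/\Delta$. We use three facts as $n\to\infty$.
\begin{enumerate}
\item[(F1)] For each $q>0$ there are thresholds $\tau_n(q)$ with $\bar F(\tau_n(q))/\Delta\to q$.
\item[(F2)] $W(x\Delta)/W(\Delta)\to x^p$, locally uniformly in $x>0$.
\item[(F3)] $\mu_{n,k}\le kw_n$. If $\gamma\in(0,1)$, then $\lim_n\mu_{n,k}/w_n\ge k-1$.
\end{enumerate}
Fact (F1) follows by taking logarithms in the definition. Fact (F2) follows from Karamata's theorem, because $F^{\leftarrow}(1-1/t)$ is regularly varying with index $1-p$; see \cite{BGT,dHF}. The first part of (F3) holds because the prophet takes each reward with probability $k/n$. For the second part, \cite[Section 6]{KM} gives
\[
\mu_{n,k}\sim\frac{\Gamma(k+p)}{p\,\Gamma(k)}F^{\leftarrow}(1-1/n),
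\]
and Karamata's theorem gives $w_n\sim p^{-1}k^{-\gamma}F^{\leftarrow}(1-1/n)$. Now use $\Gamma(k+p)/\Gamma(k)\ge k(k+p)^{-\gamma}$, a consequence of log-convexity.

\section{Asymptotic Competitive Ratio with a Fixed Menu}\label{sec:menu}

A \emph{threshold policy} chooses a price $\tau_i$ before arrival $i$, using past rewards and private randomness, and accepts if $X_i>\tau_i$. It may close the sale at any step by setting $\tau_i=\infty$, and it must do so after $k$ acceptances. The value $\infty$ is not counted as a price.

Let $V_m(n,k)$ be the supremum of the expected reward over policies whose prices lie in a set of $m$ numbers fixed before the first arrival. This set may depend on $F$, $n$ and $k$. Define
\[
\acr_{k,m}(F)=\liminf_{n\to\infty}\frac{V_m(n,k)}{\mu_{n,k}}.
\]
All our results also hold with $\limsup$ in place of $\liminf$.

\subsection{A sharp characterization for $m=o(\log k)$}

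\begin{theorem}\label{thm:main}
Let $k$ and $m\ge2$ vary so that $(\log k)/m\to\infty$, and let $L(k,m)$ be as in \eqref{eq:L}.
\begin{enumerate}
\item[(a)] Fix $\gamma\in(0,1)$ and put $\nu=\min\{\gamma,1-\gamma\}$. Uniformly over $F\in\D_\gamma$,
\[
1-\acr_{k,m}(F)\ge(1-o(1))\,(4\kappa)^{1-1/m}(2\nu)^{1/m}\,L(k,m).
\]
\item[(b)] Uniformly over $F\in\D$,
\[
1-\acr_{k,m}(F)\le(1+o(1))\,\frac{4\kappa(m-1)+1}{m}\,L(k,m).
\]
\end{enumerate}
\end{theorem}

Both coefficients of $L(k,m)$ equal $1$ at $\gamma=1/2$, and the second never exceeds $1$. Both tend to $4\kappa$ as $m\to\infty$. This gives the following.

\begin{corollary}\label{cor:worst}
If $k\to\infty$ and $2\le m=o(\log k)$, then
\[
\inf_{F\in\D}\acr_{k,m}(F)=1-(1+o(1))\,L(k,m),
\]
and every $F\in\D_{1/2}$ has this expansion. If also $m\to\infty$, then for each $\gamma\in(0,1)$ and $F\in\D_\gamma$ we have $1-\acr_{k,m}(F)\sim4\gamma(1-\gamma)L(k,m)$.
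\end{corollary}

\begin{table}[ht]
\caption{Leading term of the optimal loss at $\gamma=1/2$ as $k\to\infty$.}
\begin{tabular}{lll}
\toprule
Prices & Loss & Reference\\
\midrule
$1$ & $(2\pi)^{-1/2}\,k^{-1/2}$ & \cite{CPV,CLPV}\\
$2$ & $2^{-5/4}\,k^{-3/4}(\log k)^{1/4}$ & Corollary \ref{cor:worst}\\
$3$ & $(\sqrt3/8)\,k^{-5/6}(\log k)^{1/2}$ & Corollary \ref{cor:worst}\\
$4$ & $2^{-11/4}\,k^{-7/8}(\log k)^{5/8}$ & Corollary \ref{cor:worst}\\
unrestricted & $(1/8)\,k^{-1}\log k$ & \cite{KM}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The order of the loss for every menu size}

\begin{corollary}\label{cor:all}
For each $\gamma\in(0,1)$ there are $c,C,k_0>0$ such that, for all $F\in\D_\gamma$, $k\ge k_0$ and $m\ge2$,
\[
c\,\frac{\log k}{k}\Big(\frac{k}{\log^3k}\Big)^{1/(2m)}\le1-\acr_{k,m}(F)\le C\,\frac{\log k}{k}\Big(\frac{k}{\log^3k}\Big)^{1/(2m)}.
\]
In particular, menus of size $m=m(k)$ attain loss $O(\log k/k)$ if and only if $m=\Omega(\log k)$.
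\end{corollary}

\section{Comparison with Prices Chosen During the Sale}\label{sec:ad}

Define $\aad_{k,m}(F)$ in the same way, now allowing every threshold policy that posts at most $m$ distinct prices on each sample path.

\begin{theorem}\label{thm:ad}
Fix $m\ge2$, $\gamma\in(0,1)$ and $F\in\D_\gamma$. As $k\to\infty$,
\[
1-\aad_{k,m}(F)=\Theta\big(k^{-1+1/(2m)}\big).
\]
\end{theorem}

The policy that attains this rate fixes the size of each correction in advance and chooses only its direction online. It has no need to overshoot.

\section{Main Steps of the Proofs}\label{sec:key}

Throughout, put
\begin{equation}\label{eq:par}
\ell=\frac{\log k}{2m},\qquad \rho=\big[k(8/\ell)^3\big]^{1/(2m)},\qquad\text{so that}\qquad kL(k,m)=\frac{m\ell\rho}{16}.
\end{equation}
As $\ell\to\infty$ we have $\rho=e^{(1+o(1))\ell}$, uniformly in $m\ge2$. We write $x^\pm=\max\{\pm x,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

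\subsection{The limiting control problem}
Let $\Pi$ be a unit-rate Poisson process on $[0,k]\times(0,\infty)$, with coordinates called time and height. The filtration $(\mathcal F_t)$ is generated by the points up to time $t$ and by independent private randomness. A \emph{control} is a bounded, nonnegative, predictable process $q(t)$, and its values are called \emph{rates}.

A point $(t,y)$ of $\Pi$ is a \emph{sale} if $y\le q(t)$. Let $N(t)$ count the sales up to time $t$. Then $M(t)=N(t)-\int_0^tq$ is a martingale with predictable quadratic variation $\int_0^tq$. A control is \emph{feasible} if it vanishes after the $k$-th sale. Its \emph{regret} is
\begin{equation}\label{eq:R}
R=k-\E\int_0^kq(t)^p\,dt=\E\int_0^kD(q(t))\,dt+p\,\E[k-N(k)],
\end{equation}
where $D(q)=1+p(q-1)-q^p\ge0$ and $0^0=0$. The second equality uses only $\E N(k)=\E\int_0^kq$, so it holds without feasibility.

We have $D(1)=D'(1)=0$ and $D''(q)=\kappa q^{p-2}$. Hence, uniformly in $p\in[0,1]$,
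\begin{align}
D(q)&=\tfrac\kappa2(q-1)^2\big(1+O(|q-1|)\big)&&\text{if }|q-1|\le\tfrac12,\label{eq:D1}\\
D(q)&\ge\tfrac29\kappa\,\delta\,|q-1|&&\text{if }|q-1|\ge\delta\text{ and }0\le\delta\le\tfrac12.\label{eq:D2}
\end{align}
The second bound follows from $D(1\pm\delta)\ge\frac29\kappa\delta^2$ and convexity.

An \emph{$m$-menu control} is a feasible control whose positive rates lie in a deterministic set of size $m$.

\begin{lemma}[Transfer]\label{lem:transfer}\leavevmode
\begin{enumerate}
\item[(a)] Let $F\in\D_\gamma$ with $\gamma\in(0,1)$. If every $m$-menu control has regret at least $R$, then $1-\acr_{k,m}(F)\ge(R-1)/k$.
\item[(b)] Let $F\in\D$. If an $m$-menu control whose paths are left-continuous step functions has regret $R$, then $1-\acr_{k,m}(F)\le R/k$.
\end{enumerate}
The same holds for $\aad_{k,m}$ and feasible controls with at most $m$ positive rates on each path, provided that in (b) all rates lie in a finite deterministic set.
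\end{lemma}

\subsection{The precision of a narrow band of rates}
The next lemma limits how well rates in an interval of length $d$ can hit a sales target. The error is at least about $1/d$, and it is larger if its sign is predictable.

\begin{lemma}\label{lem:band}
Consider a sequence of horizons $k\to\infty$ and of controls, not necessarily feasible, with values in deterministic intervals $[u,v]$, where $u,v\to1$. Put $d=v-u$ and $Y=k-N(k)$, and let $a\ge\E|Y|$.
\begin{enumerate}
\item[(a)] If $a=o(\sqrt k)$, then $da\ge1-o(1)$.
\item[(b)] Suppose $\min\{\E Y^+,\E Y^-\}\le ae^{-\lambda}$, where $\lambda\to\infty$ and $a/\lambda\to\infty$. If $a\le\sqrt k$, then $da\ge(1-o(1))\lambda/2$. If $d=0$, then $a\ge(1-o(1))\sqrt{2k\lambda}$.
\end{enumerate}
\end{lemma}

For the upper bounds we switch between two rates. Given $\sigma\in\{-1,1\}$, a base rate $q_1$, and $\alpha,\delta>0$, consider the time-homogeneous Markov process
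\begin{equation}\label{eq:z}
dz(t)=\delta\big(\alpha-\one\{z(t-)>0\}\big)\,dt-\sigma\,dM(t),\qquad q(t)=q_1+\sigma\delta\,\one\{z(t-)>0\}.
\end{equation}

\begin{lemma}\label{lem:track}
Fix $\alpha\in(0,\frac12]$ and $0<\theta<2(1-\alpha)$. As $\delta\to0$ and $q_1\to1$, the following hold uniformly over $t\ge0$ and deterministic starting points $z(0)\le1$.
\begin{enumerate}
\item[(a)] $\E e^{\theta\delta z(t)}\le C$ and $\E z(t)^-\le z(0)^-+C/\delta$, where $C$ depends only on $\alpha$ and $\theta$.
\item[(b)] If $\alpha=\frac12$, then $\E z(t)^+\le\frac{1+o(1)}{2\delta}$ and $\E z(t)^-\le z(0)^-+\frac{1+o(1)}{2\delta}$.
\end{enumerate}
\end{lemma}

\subsection{The lower bound for an arbitrary menu}

\begin{proposition}\label{prop:lb}
Fix $\gamma\in(0,1)$, let $\nu=\min\{\gamma,1-\gamma\}$, and put
\[
\Lambda=\frac{\ell\rho}{16}(4\kappa)^{1-1/m}(2\nu)^{1/m}.
\]
As $\ell\to\infty$, uniformly in $m\ge2$, every $m$-menu control has regret $R\ge(1-o(1))\,m\Lambda$.
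\end{proposition}

\begin{proof}
Take any sequence of instances and controls with $\ell\to\infty$. We may assume $R\le m\Lambda$. Fix $\eps\in(0,\frac14)$ and put $\lambda=(1-\eps)\ell$. Constants may depend on $\gamma$ and $\eps$. The estimates below hold for every choice of the index $i$ along the sequence, so they are uniform in $i$. By \eqref{eq:par},
\begin{equation}\label{eq:Lam}
\Lambda=e^{(1+o(1))\ell},\qquad \Lambda^m=\Big(\frac{\kappa\ell}{4}\Big)^{m-2}\cdot\frac\kappa2\cdot\nu\sqrt{2k\ell}.
\end{equation}

\emph{Step 1: splitting the regret.}
Call a rate \emph{near} if it is within $1/\ell$ of $1$, and \emph{far} otherwise. List the distinct near rates of the menu as $q_1,\dots,q_{m'}$, so that $\delta_i=|q_i-1|$ is nondecreasing. If there are none, put $m'=1$ and $q_1=1$.

For $2\le i\le m'$, let $t_i$ be the expected time spent at rate $q_i$, and put
\[
y_i=|q_i-q_1|\,t_i,\qquad R_i=D(q_i)\,t_i .
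\]
Put $y_i=R_i=0$ for $m'<i\le m$. Finally, put
\begin{align*}
y_{m+1}&=1+\E[k-N(k)]+\E\int_0^k|q(t)-q_1|\,\one\{q(t)\text{ is far}\}\,dt,\\
R_{m+1}&=1+p\,\E[k-N(k)]+\E\int_0^kD(q(t))\,\one\{q(t)\text{ is far}\}\,dt.
\end{align*}
By \eqref{eq:R}, $\sum_{i=2}^{m+1}R_i\le R+1$. Moreover,
\begin{equation}\label{eq:last}
R_{m+1}\ge\frac{c\,y_{m+1}}{\ell},\qquad\text{and}\qquad R_{m+1}\ge(1-o(1))\,\nu\,y_{m+1}\quad\text{if }m'=m.
\end{equation}
The first bound follows from \eqref{eq:D2}, since $|q-q_1|\le2|q-1|$ for far $q$. For the second, the only far rate is then $0$, and $D(0)=\gamma$.

\emph{Step 2: removing the outer rates.}
Let $a_i=y_i+\dots+y_{m+1}\ge1$. For $1\le i\le m'$, replace the process $q(t)$ by $q_1$ whenever $q(t)\notin\{q_1,\dots,q_i\}$. The new control takes values in the convex hull of $\{q_1,\dots,q_i\}$. The length $d_i$ of this interval satisfies $d_1=0$ and $d_i\le\delta_i+\delta_{i-1}$ for $i\ge2$.

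Let $Y_i$ be $k$ minus the number of sales of the new control on the same $\Pi$. Then $Y_i$ equals $k-N(k)$ plus the signed number of points lying between the two controls. A near rate $q_j$ with $j>i$ contributes a term of constant sign whose absolute value has mean $y_j$. Therefore
\begin{equation}\label{eq:Y}
\E|Y_i|\le a_{i+1},\qquad\text{and}\qquad\min\{\E Y_i^+,\E Y_i^-\}\le a_{i+2}\quad\text{if }i<m'.
\end{equation}

Put $b_i=\min\{a_i,\sqrt{2k\ell}\}$ and $r_i=b_i/b_{i+1}$. Call $i\in\{2,\dots,m\}$ \emph{long} if $r_i\ge e^\lambda$, and \emph{short} otherwise. If $i$ is long, then $i\le m'$, $a_{i+1}=b_{i+1}=o(\sqrt k)$ and $y_i\ge(1-o(1))b_i$. Lemma \ref{lem:band}(a), \eqref{eq:D1} and $|q_i-q_1|\le d_i$ then give
\begin{equation}\label{eq:long}
d_ib_{i+1}\ge1-o(1),\qquad R_i\ge(1-o(1))\,\frac\kappa2\Big(\frac{\delta_i}{d_i}\Big)^2(d_ib_{i+1})\,r_i .
\end{equation}
Since $d_i\le2\delta_i$, a long index also satisfies
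\begin{equation}\label{eq:delta}
\frac{e^\lambda}{3b_i}\le\delta_i\le\frac{CR_i}{b_i}.
\end{equation}

\emph{Step 3: the cost of each scale.}
Put $\hat R_i=R_i+\eps\Lambda$ and define
\[
g_1=\frac{b_2}{\sqrt{2k\ell}},\qquad g_i=\frac{\hat R_i}{\kappa\ell r_i/4}\ \ (2\le i<m),\qquad g_m=\frac{\hat R_m}{\kappa r_m/2},\qquad g_{m+1}=\frac{\hat R_{m+1}}{\nu b_{m+1}}.
\]
Since $b_2=r_2\cdots r_mb_{m+1}$, equation \eqref{eq:Lam} gives
\begin{equation}\label{eq:prod}
\prod_{i=2}^{m+1}\hat R_i=\Lambda^m\prod_{i=1}^{m+1}g_i .
\end{equation}

Call $i\in\{2,\dots,m\}$ \emph{heavy} if $R_i>\ell\Lambda$, and call the index $1$ heavy if $R>\ell\Lambda$. Since $R\le m\Lambda$, the latter forces $m>\ell$, and there are at most $2m/\ell$ heavy indices in all. Call $i\in\{1,\dots,m+1\}$ \emph{regular} if none of $i-1,i,i+1$ is short and $i-1$ is not heavy. We claim that, for large $\ell$:
\begin{enumerate}
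\item[(i)] $g_i\ge e^{\eps\ell/2}$ if $i$ is short;
\item[(ii)] $g_i\ge c/\ell$ for every $i$;
\item[(iii)] $g_i\ge1-2\eps$ if $i$ is regular.
\end{enumerate}

Claim (i) follows from $\hat R_i\ge\eps\Lambda$, $r_i<e^\lambda$ and \eqref{eq:Lam}. Claim (ii) follows from (i) for short indices, from \eqref{eq:long} for long ones, and from \eqref{eq:last} for $i=m+1$. For $i=1$, the variable $k-Y_1$ is Poisson with mean $kq_1$, so $a_2\ge\E|Y_1|\ge c\sqrt k$.

For (iii), first let $i=1$. Then $2$ is long, so $a_3\le e^{-\lambda}a_2$ and $a_2\ge e^\lambda$. By \eqref{eq:Y} and Lemma \ref{lem:band}(b) with $d=0$, we get $a_2\ge(1-o(1))\sqrt{2k\lambda}$, which suffices. Next let $i=m+1$. Then $m$ is long, so $m'=m$ and \eqref{eq:last} applies.

Now let $2\le i\le m$ be regular. We first show that $\delta_{i-1}=o(\delta_i)$. If $i\ge3$, then $i-1$ is long and not heavy, and \eqref{eq:delta} gives
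\[
\delta_{i-1}/\delta_i\le C\ell\Lambda e^{-2\lambda}\to0 .
\]
If $i=2$, note that every rate in use is at distance at least $\delta_1$ from $1$. By \eqref{eq:D2}, $ck\delta_1^2\le R\le\ell\Lambda$. Together with \eqref{eq:delta} and $b_2^2\le2k\ell$, this gives $(\delta_1/\delta_2)^2\le C\ell^2\Lambda e^{-2\lambda}\to0$.

Thus $\delta_i/d_i\ge1-o(1)$, and \eqref{eq:long} proves (iii) for $i=m$. If $i<m$, then $i+1$ is long, so $a_{i+2}\le e^{-\lambda}a_{i+1}$ and $a_{i+1}\ge e^\lambda$. By \eqref{eq:Y} and Lemma \ref{lem:band}(b), $d_ib_{i+1}\ge(1-o(1))\lambda/2$. Substituting this into \eqref{eq:long} proves (iii).

\emph{Step 4: combining the scales.}
Let $s$ be the number of short indices. At most $2s+2m/\ell$ indices are neither short nor regular. Hence
\[
\prod_{i=1}^{m+1}g_i\ge(1-2\eps)^{m+1}\Big(\frac{c^2e^{\eps\ell/2}}{\ell^2}\Big)^{s}\Big(\frac c\ell\Big)^{2m/\ell}\ge(1-2\eps)^{3m/2}e^{-o(m)}.
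\]
By \eqref{eq:prod} and the inequality of arithmetic and geometric means,
\[
R+1+\eps m\Lambda\ge\sum_{i=2}^{m+1}\hat R_i\ge(1-o(1))(1-2\eps)^{3/2}\,m\Lambda .
\]
Letting $\eps\downarrow0$ completes the proof.
\end{proof}

\subsection{An alternating menu}

\begin{proposition}\label{prop:ub}
As $\ell\to\infty$, there are $m$-menu controls with left-continuous step paths, not depending on $p$, whose regret is at most
\[
(1+o(1))\,\frac{\ell\rho}{16}\,\big[4\kappa(m-1)+1\big],
\]
uniformly in $m\ge2$ and $p\in[0,1]$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,\frac18)$. Constants may depend on $\eps$, and all estimates are uniform in $i$, $m$ and $p$.

\emph{Step 1: the control.} Put
\[
\delta_i=\rho^{\,i-1}\sqrt{\frac{\ell}{8k}}\quad(1\le i\le m),\qquad h_i=\frac{(1+4\eps)\ell}{2\delta_i}\quad(1\le i<m),\qquad h_m=0 .
\]
Then $h_1=(1+4\eps)\sqrt{2k\ell}$ and $\delta_m=8/(\ell\rho)$. With $\sigma_i=(-1)^i$, the menu is
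\[
q_1=1-h_1/k,\qquad q_i=q_1+\sigma_i\delta_i\quad(2\le i\le m).
\]
Since $h_1/k=4(1+4\eps)\delta_1$, all rates tend to $1$, and $|q_i-1|\sim\delta_i$ for $i\ge2$.

We ignore the stock constraint until Step 3. The surplus $x(t)=k-N(t)-q_1(k-t)$ satisfies $x(0)=h_1$ and
\begin{equation}\label{eq:x}
dx(t)=-(q(t)-q_1)\,dt-dM(t).
\end{equation}
Put $\alpha_i=\eps$ for $i<m$ and $\alpha_m=\frac12$. For $2\le i\le m$, let
\[
S_i=\inf\{t:\ |x(t)|\ge\alpha_i\delta_i(k-t)-h_i\},\qquad z_i(t)=\sigma_ix(t)-\alpha_i\delta_i(k-t)+h_i,
\]
and let $S_{m+1}=k$. For large $\ell$ we have $0<S_2\le\dots\le S_m\le k$.

The control uses $q_1$ until time $S_2$. During \emph{phase $i$}, the interval $(S_i,S_{i+1}]$, it uses $q_i$ when $z_i(t-)>0$ and $q_1$ otherwise. Between sales $z_i$ is affine, so the paths are step functions, and we take them left-continuous. In phase $i$, the process $z_i$ obeys \eqref{eq:z} with parameters $\sigma_i,\alpha_i,\delta_i$. Since $x$ has jumps of size $1$,
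\begin{equation}\label{eq:start}
-2\big(\sigma_ix(S_i)\big)^-\le z_i(S_i)\le1 .
\end{equation}

\emph{Step 2: the error passed to each phase.}
Let $A_i=\E(\sigma_ix(S_i))^+$ and $B_i=\E(\sigma_ix(S_i))^-$. We claim that
\begin{equation}\label{eq:AB}
B_i=o(1/\delta_i),\qquad A_i\le(1+o(1))\,h_{i-1}\qquad(2\le i\le m).
\end{equation}

For $i=2$, continue the rate $q_1$ to time $k$, so that $x=h_1-M$ is a martingale. Put $\eta=h_1/k\ge\delta_1$. Optional stopping and $y^+\le e^{\eta y}/\eta$ give
\[
B_2\le\E(M(k)-h_1)^+\le\eta^{-1}\exp\{k(e^\eta-1-\eta)-\eta h_1\}\le\delta_1^{-1}e^{-(1+\eps)\ell}=o(1/\delta_2).
\]
Also $A_2=h_1+B_2$.

For $2\le i<m$, continue the rule of phase $i$ to time $k$, and let $Z$ be the resulting value of $z_i(k)=\sigma_ix(k)+h_i$. This does not change the path up to $S_{i+1}$. Put $\xi=\sigma_ix(S_{i+1})$, so that $B_{i+1}=\E\xi^+$ and $A_{i+1}=\E\xi^-$. Let $\zeta=1/(\eps\rho)$, which tends to $0$. By \eqref{eq:x} and the definition of $S_{i+1}$,
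\begin{equation}\label{eq:cond}
\big|\E[Z\mid\mathcal F_{S_{i+1}}]-(\xi+h_i)\big|\le\delta_i(k-S_{i+1})\le\zeta(|\xi|+h_i).
\end{equation}
Apply Lemma \ref{lem:track}(a) conditionally on $\mathcal F_{S_i}$, with $\theta=2(1-2\eps)$. By \eqref{eq:start},
\[
\E e^{\theta\delta_iZ}\le C,\qquad \E Z^-\le2B_i+C/\delta_i .
\]

On $\{\xi>0\}$, the conditional mean in \eqref{eq:cond} is at least $(1-\zeta)(\xi+h_i)$. Jensen's inequality gives $\E[e^{\theta\delta_i(1-\zeta)(\xi+h_i)};\,\xi>0]\le C$. Since $\theta\delta_ih_i\ge(1+\eps)\ell$,
\[
B_{i+1}\le C\delta_i^{-1}e^{-(1-\zeta)(1+\eps)\ell}=o(1/\delta_{i+1}).
\]
This bound does not use the one for $B_i$, so the first part of \eqref{eq:AB} is uniform in $i$. On $\{\xi<0\}$, the conditional mean is at most $(1+\zeta)h_i-(1-\zeta)|\xi|$. Hence
\[
(1-\zeta)A_{i+1}\le(1+\zeta)h_i+2B_i+C/\delta_i=(1+o(1))\,h_i,
\]
which completes \eqref{eq:AB}.

In the last phase $z_m(k)=\sigma_mx(k)$. Lemma \ref{lem:track}(b), \eqref{eq:start} and \eqref{eq:AB} give
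\begin{equation}\label{eq:term}
\E x(k)^\pm\le2B_m+\frac{1+o(1)}{2\delta_m}=(1+o(1))\frac{\ell\rho}{16}.
\end{equation}
In particular $A_{m+1}=O(1/\delta_m)=o(h_{m-1})$.

\emph{Step 3: the regret.}
Let $t_i$ be the expected time spent at rate $q_i$, for $i\ge2$. By \eqref{eq:x},
\begin{equation}\label{eq:time}
\delta_it_i=\E\big[\sigma_i\big(x(S_i)-x(S_{i+1})\big)\big].
\end{equation}
The right side is at most $A_i+A_{i+1}\le(1+o(1))h_{i-1}$. By \eqref{eq:D1},
\[
D(q_i)\,t_i\le(1+o(1))\frac\kappa2\delta_ih_{i-1}=(1+4\eps+o(1))\frac{\kappa\ell\rho}{4}.
\]
The rate $q_1$ contributes at most $kD(q_1)=O(\ell)=o(\ell\rho)$.

Now make the control feasible by stopping it at the $k$-th sale. Every rate in the menu satisfies $q^p\le(1+o(1))q$. Stopping therefore lowers $\E\int q^p$ by at most $(1+o(1))\E(N(k)-k)^+$. Since $x(k)=k-N(k)$, equation \eqref{eq:R} bounds the regret by
\[
kD(q_1)+\sum_{i=2}^mD(q_i)t_i+p\,\E x(k)^++(1-p+o(1))\,\E x(k)^- .
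\]
By \eqref{eq:term}, this is at most $(1+4\eps+o(1))\frac{\ell\rho}{16}[4\kappa(m-1)+1]$. Let $\eps\downarrow0$ sufficiently slowly.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

In large markets with extreme value index in $(0,1)$, the number of prices determines where the loss falls between the static rate $k^{-1/2}$ and the fully dynamic rate $\log k/k$. Three questions remain open here.

First, when $m$ is proportional to $\log k$ we obtain only the order of the loss. The scales no longer separate in that range, and we do not know the constant. Second, for fixed $m$ and $\gamma\ne1/2$ the two bounds in Theorem \ref{thm:main} differ by a constant factor. Closing this gap appears to require solving the last phase with unequal penalties for surplus and shortage. Third, we limit the number of distinct prices but not the number of switches. Our policies switch often near the deadline, and it would be useful to know how many switches the rate \eqref{eq:L} requires.

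\begin{thebibliography}{99}
\bibitem{AG} A.~Arlotto and I.~Gurvich. Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems} 9, 2019.
\bibitem{BMZ} S.~R. Balseiro, W.~Ma and W.~Zhang. Dynamic pricing for reusable resources: The power of two prices. \emph{Operations Research}; arXiv:2308.13822.
\bibitem{Benes} V.~E. Bene\v{s}. Girsanov functionals and optimal bang-bang laws for final value stochastic control. \emph{Stochastic Processes and their Applications} 2, 1974.
\bibitem{BKK} O.~Besbes, Y.~Kanoria and A.~Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. \emph{Operations Research}, 2024.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{CLPV} J.~Correa, V.~Livanos, D.~Pizarro and V.~Verdugo. Posted pricing and competition in large markets. arXiv:2505.18061.
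\bibitem{CPV} J.~Correa, D.~Pizarro and V.~Verdugo. Optimal revenue guarantees for pricing in large markets. In \emph{SAGT}, 2021.
\bibitem{dHF} L.~de Haan and A.~Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GvR} G.~Gallego and G.~van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Science} 40, 1994.
\bibitem{Huang} Z.~Huang. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365.
\bibitem{Jasin} S.~Jasin. Reoptimization and self-adjusting price control for network revenue management. \emph{Operations Research} 62, 2014.
\bibitem{Jiang} J.~Jiang. Competitive analysis of stock-based thresholds via prophet inequalities in continuous time. arXiv:2608.12073.
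\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd edition. Springer, 1991.
\bibitem{KK} D.~P. Kennedy and R.~P. Kertz. The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d.\ random variables. \emph{Annals of Probability} 19, 1991.
\bibitem{KR} J.~Kim and R.~S. Randhawa. The value of dynamic pricing in large queueing systems. \emph{Operations Research} 66, 2018.
\bibitem{KM} J.~Kong and K.~Murthy. Multiunit i.i.d.\ prophet inequalities via extreme value asymptotics. arXiv:2602.18756.
\bibitem{PST} S.~Perez-Salazar, M.~Singh and A.~Toriello. The IID prophet inequality with limited flexibility. arXiv:2210.05634.
\bibitem{Zhang} J.~Zhang. Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.
\end{thebibliography}

\appendix

\section{Proofs of results in Section \ref{sec:menu}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
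Combine Propositions \ref{prop:lb} and \ref{prop:ub} with Lemma \ref{lem:transfer} and \eqref{eq:par}. The additive $1$ in Lemma \ref{lem:transfer}(a) is negligible because $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
The factor $(16m)^{3/(2m)}$ lies in $[1,32^{3/4}]$ for $m\ge2$. So Theorem \ref{thm:main} gives the claim whenever $\ell\ge\ell_0$, for some $\ell_0=\ell_0(\gamma)$.

If $\ell<\ell_0$ and $k$ is large, then $1\le(k/\log^3k)^{1/(2m)}\le e^{\ell_0}$. The lower bound follows from \eqref{eq:KM}, since $\acr_{k,m}\le\acr_k$ and $\acr_k(F)$ depends on $F$ only through $\gamma$ \cite[Theorem 3.1]{KM}. For the upper bound, use only $m_0=\lfloor\log k/(2\ell_0)\rfloor\le m$ prices. Then $\log k/(2m_0)\in[\ell_0,2\ell_0]$, and the first case gives loss $O(\log k/k)$.
\end{proof}

\section{Proof of the result in Section \ref{sec:ad}}

Here $m$ and $\gamma$ are fixed, and $\varrho=k^{1/(2m)}$. By Lemma \ref{lem:transfer}, it suffices to bound the regret in the control problem.

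\subsection{Upper bound in Theorem \ref{thm:ad}}
Use the construction of Proposition \ref{prop:ub} with $q_1=1$, $\delta_i=\varrho^{\,i-1}/\sqrt k$, $h_i=0$ and $\alpha_i=\frac12$. Choose $\sigma_i$ at time $S_i$ to be the sign of $x(S_i)$. Each path uses at most $m$ of the rates $1,1\pm\delta_2,\dots,1\pm\delta_m$, and each phase starts with $z_i\in[0,1]$.

Optional stopping gives $\E|x(S_2)|\le\sqrt k=1/\delta_1$. For $2\le i<m$, inequality \eqref{eq:cond} holds with $\zeta=2/\varrho$. Lemma \ref{lem:track}(b) therefore gives $(1-\zeta)\E|x(S_{i+1})|\le\E|Z|\le C/\delta_i$. It also gives $\E|x(k)|\le C/\delta_m=C\varrho$. By \eqref{eq:time} and \eqref{eq:D1}, phase $i$ costs at most $C\delta_i/\delta_{i-1}=C\varrho$. Stopping at the $k$-th sale as before, we obtain regret $O(\varrho)$.

\subsection{Lower bound in Theorem \ref{thm:ad}}
Suppose that, along a sequence $k\to\infty$, some feasible controls have regret $R=o(\varrho)$. We show that they use at least $m+1$ positive rates with probability tending to $1$.

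Put $\eps=\sqrt{(R+1)/\varrho}\to0$, $d_j=\eps\varrho^j/\sqrt k$ and $T_j=k\varrho^{-2j}$. For $0\le j<m$ we have $T_j\to\infty$ and $d_{j+1}\le\eps$. By \eqref{eq:R} and \eqref{eq:D2},
\begin{equation}\label{eq:far}
\E[k-N(k)]+\E\int_0^k|q(t)-1|\,\one\{|q(t)-1|\ge d_{j+1}\}\,dt\le\frac{CR}{d_{j+1}}\le C\eps\sqrt{T_j}.
\end{equation}

For $1\le j<m$, let $G_j$ be the event that no rate with $d_j\le|q-1|<d_{j+1}$ is used. Let $I=k-N(k-T_j)$, and let $P$ count the points of $\Pi$ in $(k-T_j,k]\times(0,1]$. Then $|I-P|$ is at most $k-N(k)$ plus the number of points in this time window with height between $1$ and $q(t)$. On $G_j$, these points occur only when $|q(t)-1|<d_j$ or $|q(t)-1|\ge d_{j+1}$. Hence \eqref{eq:far} gives
\[
\E\big[|I-P|;\,G_j\big]\le d_jT_j+C\eps\sqrt{T_j}\le C\eps\sqrt{T_j}.
\]
Given $I$, the variable $P$ is Poisson with mean $T_j$, so its atoms are at most $C/\sqrt{T_j}$. Thus $\PP(|I-P|\le\sqrt{\eps T_j})\to0$. Markov's inequality now yields $\PP(G_j)\to0$.

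Call a rate \emph{central} if $|q-1|<d_1$, and let $G_0$ be the event that at most one central rate is used. By \eqref{eq:far} with $j=0$, the expected time spent at other rates is at most $C\eps\sqrt k/d_1=Ck/\varrho$. So the event $H$ that central rates are used for a positive length of time in $[0,k/2]$ has probability tending to $1$. On $H$, let $q^*$ be the average rate over those times, and otherwise let $q^*=1$. This variable is $\mathcal F_{k/2}$-measurable.

On $G_0\cap H$, at every time either $q(t)=q^*$ or $|q(t)-1|\ge d_1$. In the second case $|q(t)-q^*|\le2|q(t)-1|$. Repeat the previous argument with $I=k-N(k/2)$ and with $P$ counting the points in $(k/2,k]\times(0,q^*]$. It gives $\E[|I-P|;\,G_0\cap H]\le C\eps\sqrt k$. Given $\mathcal F_{k/2}$, the variable $P$ is Poisson with mean at least $k/4$. Hence $\PP(G_0)\to0$.

With probability tending to $1$, the path therefore uses two central rates and one rate from each of $m-1$ further disjoint bands. All these rates are positive, because $d_m=\eps<1$. So controls with at most $m$ positive rates on each path have regret $\Omega(\varrho)$. \qed

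\section{Proofs of the lemmas in Section \ref{sec:key}}

We use two standard limit theorems. The first is the martingale invariance principle \cite[Theorem 7.1.4]{EK}: martingales started at $0$, with jumps bounded by constants tending to $0$ and predictable quadratic variation tending to $t$, converge weakly to standard Brownian motion $B$. The second follows from Stirling's formula: if $P$ is Poisson with mean $\mu$, $x/\sqrt\mu\to\infty$ and $x/\mu\to0$, then
\begin{equation}\label{eq:md}
\log\PP\big(\pm(P-\mu)\ge x\big)\sim-\frac{x^2}{2\mu}.
\end{equation}
We also use that $\sup_{s\ge0}(B_s-\omega s/2)$ is exponential with mean $1/\omega$, for $\omega>0$.

\subsection{Proof of Lemma \ref{lem:transfer}}
Divide $(0,k]$ into $n$ slots of length $\Delta$.

(a) Take a threshold policy and discard each accepted reward independently with probability $1/n$. This multiplies its value by $1-1/n$. Let $u_i\le1-1/n$ be the conditional probability, given the past, of keeping reward $i$. The new value is at most $\E\sum_iW(u_i)$, and $\E\sum_iu_i\le k$.

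In slot $i$, use the rate $\phi(u_i)=-\Delta^{-1}\log(1-u_i)$ until the first sale, and rate $0$ for the rest of the slot. A sale occurs with conditional probability $u_i$. Identify it with keeping reward $i$, and sample the remaining data of step $i$ privately from their conditional law. This reproduces the law of $(u_i)$. The control is feasible and inherits either restriction on the number of prices. Slot $i$ contributes $\E[u_i\phi(u_i)^{-\gamma}]$ to $\E\int q^p$, where the term is $0$ if $u_i=0$.

We claim that there are $\eps_n\to0$ with
\[
W(u)/w_n\le u\,\phi(u)^{-\gamma}+\eps_n(\Delta+u)\qquad(0\le u<1).
\]
Write $u=x\Delta$ and fix $K$. On $0\le x\le K$, both $W(u)/(\Delta w_n)$ and $x\phi(u)^{-\gamma}$ converge uniformly to $x^p$, by (F2) and monotonicity. For $x>K$, concavity gives $W(u)/w_n\le2K^{-\gamma}u$ for large $n$. Letting $K\to\infty$ slowly proves the claim.

Summing over $i$, the original policy earns at most $(k-R+o(1))w_n$, uniformly over policies. By (F3), the limit superior of the optimal ratio is at most $\min\{1,(k-R)/(k-1)\}$, which gives (a).

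(b) Let $H_i$ be the height of the lowest point of $\Pi$ in slot $i$. The variables $X_i=F^{\leftarrow}(e^{-\Delta H_i})$ are i.i.d.\ with law $F$. After seeing $X_i$, the seller can privately sample slot $i$ of $\Pi$ from its conditional law, and can thus simulate the control. While units remain, let the seller post $\tau_n(q((i-1)\Delta))$ at step $i$, where $\tau_n(0)=\infty$. This policy inherits the restriction on the number of rates.

We have $X_i>\tau_n(q)$ exactly when $H_i<-\Delta^{-1}\log F(\tau_n(q))$, and this bound tends to $q$ by (F1). Almost surely, only finitely many points of $\Pi$ lie below any given height, and none has height equal to one of the finitely many rates. Also, the control is constant on a left neighborhood of the time of each point. So for large $n$ the policy accepts exactly in the slots that contain a sale. By (F2) and bounded convergence, its value divided by $w_n$ tends to $\E\int_0^kq^p=k-R$. Now use $\mu_{n,k}\le kw_n$. \qed

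\subsection{Proof of Lemma \ref{lem:band}}
(a) Suppose that $da\le\omega$ along a subsequence, for some $\omega\in(0,1)$. Replacing $a$ by $\max\{a,\min(d^{-1/2},k^{1/4})\}$, we may assume $a\to\infty$. Put
\[
Z(t)=k-N(t)-\frac{u+v}{2}(k-t),\qquad \beta(t)=-\int_0^t\sgn(Z(s-))\,dM(s),
\]
with $\sgn(0)=1$. Then $Z(k)=Y$, and the drift of $Z$ is at most $d/2$ in absolute value. By convexity of $|\cdot|$, for all $s\le k$,
\[
|Y|\ge\int_{(k-s,k]}\sgn(Z(t-))\,dZ(t)\ge\beta(k)-\beta(k-s)-\tfrac12d\,s .
\]

Fix $K$. Eventually $Ka^2\le k$. On $[k-Ka^2,k]$, rescale time by $a^2$ and the increments of $\beta$ by $a$. The resulting martingale converges to Brownian motion. Fatou's lemma and time reversal give
\[
1\ge\liminf\frac{\E|Y|}{a}\ge\E\sup_{s\le K}\big(B_s-\omega s/2\big).
\]
Letting $K\to\infty$ yields $1\ge1/\omega$, a contradiction.

(b) In the case $a\le\sqrt k$, put $t=2a^2/\lambda\le k$. In the case $d=0$, we may assume $a\le\sqrt{2k\lambda}$, and we put $t=k$. In both cases $t/\lambda\to\infty$ and $a/\sqrt t\le\sqrt{2\lambda}$. Fix $\eps\in(0,\frac12)$ and let $x=(1-\eps)\sqrt{2t\lambda}$.

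Let $I=k-N(k-t)$. Let $P_u$ and $P_v$ count the points of $\Pi$ after time $k-t$ with heights at most $u$ and $v$, respectively. They are independent of $I$, and
\[
I-P_v\le Y\le I-P_u .
\]

Suppose first that $\E Y^-\le ae^{-\lambda}$, and let $G=\{I\le ut+x\}$. By \eqref{eq:md}, eventually
\[
\E Y^-\ge\sqrt t\;\PP(G)\,\PP\big(P_u\ge ut+x+\sqrt t\big)\ge\sqrt t\;\PP(G)\,e^{-(1-\eps)\lambda}.
\]
So $\PP(G)\le\sqrt{2\lambda}\,e^{-\eps\lambda}\to0$. Outside $G$ we have $\E[Y\mid I]\ge I-vt\ge x-d\,t$. Therefore
\begin{equation}\label{eq:xdt}
x-d\,t\le(1+o(1))\,a .
\end{equation}

If instead $\E Y^+\le ae^{-\lambda}$, take $G=\{I\ge vt-x\}$ and use the lower tail of $P_v$. Again $\PP(G)\to0$, and outside $G$ we have $\E[-Y\mid I]\ge ut-I\ge x-d\,t$. So \eqref{eq:xdt} holds in this case too.

For $t=2a^2/\lambda$ we have $x=2(1-\eps)a$, and \eqref{eq:xdt} gives $da\ge(1-2\eps-o(1))\lambda/2$. For $d=0$ and $t=k$, it gives $a\ge(1-\eps-o(1))\sqrt{2k\lambda}$. Let $\eps\downarrow0$. \qed

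\subsection{Proof of Lemma \ref{lem:track}}
(a) Let $f(z)=e^{\eta\delta z}$ with $\eta\in\{\theta,-\alpha\}$. The generator $\mathcal L$ of \eqref{eq:z} satisfies
\[
\mathcal Lf(z)=\delta^2f(z)\Big[\eta\big(\alpha-\one\{z>0\}\big)+\frac{\eta^2}{2}+o(1)\Big].
\]
The bracket is bounded, and it is at most $-c$ wherever $f>1$. So $\mathcal Lf\le\delta^2(C-cf)$, and Dynkin's formula gives
\begin{equation}\label{eq:lyap}
\sup_t\E f(z(t))\le f(z(0))+C .
\end{equation}
With $\eta=\theta$ this is the first claim.

Let $H$ be the time of the first visit to $[-1,1]$. If $z(0)<-1$, then $-z(t\wedge H)$ is a nonnegative supermartingale. Hence
\begin{equation}\label{eq:before}
\E[z(t)^-;\,H>t]\le z(0)^-,\qquad z(t)^+=0\ \text{ on }\{H>t\}.
\end{equation}
The strong Markov property at $H$ and \eqref{eq:lyap} with $\eta=-\alpha$ give $\E[z(t)^-;\,H\le t]\le C/\delta$. This proves the second claim.

(b) By \eqref{eq:before} and the strong Markov property, it suffices to show $\sup_t\delta\,\E z(t)^\pm\le\frac12+o(1)$ when $|z(0)|\le1$. In that case \eqref{eq:lyap} with $\eta=\pm\frac12$ gives
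\begin{equation}\label{eq:ui}
\sup_t\E e^{\delta|z(t)|/2}\le C .
\end{equation}

Let $b(z)=\one\{z>0\}-\frac12$. The process $Z^\delta(s)=\delta z(s/\delta^2)$ solves $Z^\delta=B^\delta-\int_0^\cdot b(Z^\delta)$, where $B^\delta(s)=\delta z(0)-\sigma\delta M(s/\delta^2)$ converges weakly to $B$. Fix $K$. By Skorokhod's representation, we may assume that $\|B^\delta-B\|\to0$ almost surely, in the supremum norm on $[0,K]$.

Let $Z$ solve $Z=B-\int_0^\cdot b(Z)$. A unique strong solution exists because the drift is bounded and the equation is one-dimensional \cite[Section 5.5]{KS}. Put $J=\int_0^\cdot(b(Z^\delta)-b(Z))$, so that $Z^\delta-Z=B^\delta-B-J$. Whenever $J>\|B^\delta-B\|$ we have $Z^\delta<Z$, and then $J'\le0$ because $b$ is nondecreasing. The symmetric statement also holds. Thus $\|J\|\le\|B^\delta-B\|$, and $\|Z^\delta-Z\|\to0$.

The law of $Z$ is symmetric. By Tanaka's formula, $|Z|$ is a reflected Brownian motion with drift $-\frac12$ started at $0$. So $|Z(s)|$ has the law of $\sup_{r\le s}(B_r-r/2)$, and $\E Z(s)^\pm\le\frac12$. With the uniform integrability given by \eqref{eq:ui}, this yields
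\begin{equation}\label{eq:short}
\sup_{|z(0)|\le1}\ \sup_{t\le K/\delta^2}\delta\,\E z(t)^\pm\le\tfrac12+o(1).
\end{equation}

For $t>K/\delta^2$, put $t_0=t-K/\delta^2$, and let $H'$ be the first visit to $[-1,1]$ at or after $t_0$. Until then $z$ keeps its sign and $|z|$ has drift $-\delta/2$. By optional stopping and \eqref{eq:ui}, $\E[H'-t_0]\le2\E|z(t_0)|/\delta\le C/\delta^2$. Hence $\PP(H'>t)\le C/K$.

On $\{H'\le t\}$, apply the strong Markov property and \eqref{eq:short}. On the complement, use Cauchy--Schwarz and \eqref{eq:ui}. We obtain $\delta\,\E z(t)^\pm\le\frac12+o(1)+C/\sqrt K$, uniformly in $t$. Let $K\to\infty$. \qed

\end{document}
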